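# Branching Factor versus Cost Increase in Planning with Primary Effects: A Moore Bound for Reversible Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting a planner to primary effects lowers its branching factor and raises the cost of its plans. Fink and Yang identified the balance between these quantities as a central issue in selecting primary effects, but gave no bound on the branching factor attainable with a given cost increase.

We determine this trade-off, up to logarithmic factors, for reversible domains with arbitrary preconditions. Suppose that there are $n$ variables, that every operator has at most $k$ effects, and that an operator may lack a replacing plan in a fraction $\epsilon$ of its states. For a cost increase $C$ between about $\log n$ and $n$, the best branching factor that can always be guaranteed is $(n/\epsilon)(n/C)^{k/2-1}$, up to powers of $\log(n/C)$. We give two learning algorithms that attain it.

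The analysis strengthens the hypergraph Moore bound, which was conjectured by Feige and proved in 2026. For even $k$, we show that the same degree threshold forces a short cycle that uses some generator exactly once, in *every subgraph* of a binary Cayley graph with $k$-sparse generators. For odd $k$, we lose a factor of $O(\sqrt{\log^* n})$.

## 1 Introduction

A selection of *primary effects* tells a planner which effects of an operator are worth using it for. The fewer the primary effects, the fewer alternatives the planner has to consider, and the more it may have to pay for a solution.

Fink and Yang [1997] formalized this technique. They measured the loss of quality by the *cost increase* and designed a learner that examines operators in random states, looking for cheap plans that replace them. They observed that a good selection must balance the cost increase against the branching factor. Haslum and Jonsson [2000] studied the related problem of removing operators that other operators can simulate.

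This work leaves a basic question open. If we accept plans that are $C$ times more expensive, how small can we make the branching factor? We answer it for domains in which operators can be undone. The worst-case answer is governed by the number of effects of an operator. It does not depend on the number of operators, on their preconditions, or on the set of legal states.

### 1.1 Motivating Examples

**Example 1**
A warehouse has $n$ cells, some of which hold identical crates. An operator slides a crate between two cells, so it has two effects. Safety rules may make each slide conditional on any pattern of occupied cells, provided that every slide can be undone. A state may have on the order of $n^2$ successors. We show that, whatever the rules are, the planner can keep an average of $O(n)$ of them. Every discarded operator can then be replaced, with probability 0.99, by $O(\log n)$ retained ones.

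**Example 2**
Suppose that a crane must move two crates at once to stay balanced. Operators now have four effects, and a state may have on the order of $n^4$ successors. A large constant cost increase reduces the branching factor to nearly $n^2$. A cost increase of $\sqrt n$ reduces it to about $n^{3/2}$, and a cost increase of $n$ reduces it to $O(n)$. For general domains with four effects, none of these exponents can be improved.

**Example 3**
Let $\alpha$, $\beta$, and $\gamma$ flip the pairs of variables $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$. If they are always applicable, then $(\alpha,\beta)$ replaces $\gamma$. If applying either of $\alpha$ and $\beta$ disables the other, this replacement fails. Thus, a linear dependency among effects need not give a cycle of states. Moreover, a cycle that uses $\gamma$ several times does not show how to do without $\gamma$. We need executable cycles that use an operator *exactly once*.

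### 1.2 Overview of the Results

Our main result, Theorem 1, gives upper and lower bounds of the form
$$\frac n\epsilon\left(\frac nC\right)^{k/2-1}$$
on the branching factor, which agree up to logarithmic factors. Each additional effect per operator therefore costs a factor of about $\sqrt{n/C}$.

Two lines of work outside planning come closest to this result. The first concerns graph spanners [Althöfer *et al.*, 1993]. A spanner chooses edges individually, whereas selecting an operator adds a whole matching to the state graph. Haeupler *et al.* [2023] studied graphs built by repeatedly adding a matching between vertices at distance greater than $C$. Bodwin *et al.* [2025] proved that such a graph on $N$ vertices has average degree $O(CN^{2/C})$. For $N=2^n$, this improves on the trivial bound $O(n^k)$ only when $C=\Omega(n/\log n)$.

The second concerns *even covers*, which are nonempty families of sets that cover every element an even number of times. Feige [2008] conjectured that any $A\,n(n/r)^{k/2-1}$ distinct $k$-subsets of an $n$-set, for a suitable $A=A(k)$, include an even cover of size $O(r\log n)$. Guruswami *et al.* [2022] and Hsieh *et al.* [2023; 2025] proved this up to logarithmic factors. Bandeira *et al.* [2026] and Schmidhuber and Hastings [2026] proved it in full, the latter with size $O(r\ln(en/r))$. In planning terms, these theorems treat flips that are available in every state. For even $k$, Corollary 1 removes that assumption at the cost of a constant factor.

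We borrow several tools from these papers and identify them where they are used. The main new tools are a labeling of states by the operators that are unavoidable on the way to them, and a recursion in which a single potential pays for all levels. We also give a learner that establishes the irredundancy needed for this labeling.

### 1.3 Outline of the Article

Section 2 defines the model and states the main theorem. Section 3 presents the learners and reduces their analysis to a question about graphs. In Section 4, we restrict this question to states at a fixed distance from a center, and in Section 5 we solve the restricted question. Section 6 completes the upper bound and proves the lower bound. We discuss extensions and limitations in Section 7 and conclude in Section 8.

## 2 Primary Effects in Reversible Domains

We describe reversible domains (Section 2.1), define the two quantities to be balanced (Section 2.2), and state the trade-off (Section 2.3). Throughout, $k\ge2$ is fixed and $n$ is sufficiently large. Unless stated otherwise, implicit constants depend only on $k$.

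### 2.1 Planning Domains

A domain has $n$ Boolean variables. We identify sets of variables with vectors in $\mathbb F_2^n$, and a state with its set of true variables. Thus, $x+E$ is the result of flipping the variables of $E$ in the state $x$.

An operator has any number of precondition literals, between 1 and $k$ effect literals, and a positive cost. The domain also has a nonempty set $X$ of *legal states*, closed under the operators. We discard operators that apply in no legal state.

**Definition 1** *A domain is* reversible *if*

1. *an operator applied in a legal state changes every variable mentioned in its effects, and*
2. *the operators come in pairs of equal cost, such that one leads from a legal state $x$ to a legal state $y$ exactly when the other leads from $y$ to $x$.*

We call such a pair a *move* and denote the number of moves by $L$. A move $\alpha$ flips a fixed set $E_\alpha$ of variables. Its *transitions* are the edges $\{x,x+E_\alpha\}$ along which it can be executed, and they form a matching $M_\alpha$ on $X$. We regard transitions of different moves as distinct. The *density* of a set $\Gamma$ of transitions is $|\Gamma|/|X|$.

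### 2.2 Branching Factor, Completeness, and Cost Increase

A *selection* marks some effects of each operator as primary. Following Fink and Yang, we call a plan *primary-effect justified* if each of its operators is the last to achieve, by a primary effect, some later precondition or goal literal. An operator is *active* if it has a primary effect. Justified plans contain only active operators.

A learner's output depends on its random examples, so we allow selections to be random.

**Definition 2** *The* branching factor *of a selection is the expected number of active operators applicable in a uniformly random legal state.*

*A selection is* $(C,\epsilon)$-complete *if the following holds for every operator. Choose uniformly a legal state $x$ in which the operator applies, and let $y$ be the resulting state. With probability at least $1-\epsilon$, over both $x$ and the selection, some primary-effect justified plan leads from $x$ to $y$ at a cost of at most $C$ times the operator's cost.*

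The branching factor also equals the average number of active operators that lead *into* a state, so it serves for both directions of search.

Our lower bound holds for all selections. Our upper bounds use only *all-or-nothing* selections: we choose a set $T$ of moves, make all their effects primary, and make no other effect primary. For a fixed $T$, the branching factor is
$$B(T)=\frac{2}{|X|}\sum_{\alpha\in T}|M_\alpha| ,$$
to which every move contributes at most 1. Deleting an operator that has no justified effect leaves a plan correct. Hence, any correct plan over $T$ can be made primary-effect justified at no extra cost.

Definition 2 concerns single steps, but it yields a guarantee for whole problems. Consider a distribution over solvable problems with legal initial states, and fix an optimal plan for each problem. Call the distribution *$\kappa$-uniform* if, for every operator, the expected number of its applications in any one state is at most $\kappa$ times the average over the legal states where it applies. The case $\kappa=1$ corresponds to Fink and Yang's stationary assumption with uniform examples.

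**Lemma 1** *Suppose that the distribution is $\kappa$-uniform and that its plans have expected length $d$. Under a $(C,\epsilon)$-complete all-or-nothing selection, an independently drawn problem has a justified solution within $C$ times the optimal cost with probability at least $1-\kappa\epsilon d$.*

**Proof** The expected number of steps of the optimal plan that have no replacement is at most $\kappa\epsilon d$. If every step has one, we concatenate the replacements and delete unjustified operators. □

### 2.3 The Trade-Off

Like Fink and Yang's learner, our algorithms draw random states that satisfy the preconditions of a given operator. We assume that such a legal state can be drawn uniformly in polynomial time. We write $\log^*$ for the iterated logarithm.

**Theorem 1** *Let $0<\epsilon\le 1/8$.*

**Upper bound:** *There is a constant $A=A(k)$ with the following property. Let $A\ln n\le C\le n$ and $\ell=\ln(3n/C)$. Every reversible domain has a $(C,\epsilon)$-complete all-or-nothing selection with branching factor*
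$$O\!\left(\chi\cdot\frac n\epsilon\left(\frac{n\ell}{C}\right)^{k/2-1}\right),$$
*where $\chi$ is given in Table 1. It can be learned in time $2^C\,\mathrm{poly}(n,L,1/\epsilon)$.*

**Constant cost increase:** *For every $\delta>0$, there is a constant $C=C(k,\delta)$ such that, in every reversible domain, a $(C,\epsilon)$-complete selection with branching factor $O_\delta(n^{k/2+\delta}/\epsilon)$ can be learned in polynomial time.*

**Lower bound:** *For $1\le C\le n$ and $\epsilon\ge2^{-n/6}$, there is a reversible domain with unit costs in which every $(C,\epsilon)$-complete selection has branching factor*
$$\Omega\!\left(\frac n\epsilon\left(\frac nC\right)^{k/2-1}\right).$$

| | $k$ even | $k$ odd |
|---|---|---|
| Unit costs | $1$ | $\sqrt{1+\log^*\ell}$ |
| Arbitrary costs | $\ell$ | $\sqrt\ell$ |

Table 1: The factor $\chi$ in the upper bound.

The bounds agree up to a constant factor when $C=\Theta(n)$. For $k=2$ and unit costs, they agree throughout the range of the upper bound.

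## 3 Automatically Selecting Primary Effects

We describe the test used by both learners (Section 3.1), a learner for arbitrary costs (Section 3.2), and a learner with a better guarantee for unit costs (Section 3.3).

### 3.1 Detours

Besides $C$, the learners use an integer *radius* $r$, which we choose in Section 6. We always assume that
$$r\ge4k,\qquad p=\frac rn\le\frac1{4k},$$
and we write $\lambda=\ln(en/r)$.

**Definition 3** *A* detour *for a transition $\{x,y\}$ is a walk of at most $C$ transitions from $x$ to $y$, all of whose states are within Hamming distance $3r$ of both $x$ and $y$.*

To *test* a move $\alpha$ against a set $T$ of moves, we draw a uniform transition from $M_\alpha$ and search for a detour made of moves in $T$. The test *fails* if there is none. Breadth-first search decides this after visiting at most $e^{3r\lambda}$ states.

**Definition 4** *A set $\Gamma$ of transitions is* irredundant *if none of its transitions has a detour in $\Gamma$ that avoids the transition's own move. It is* ordered *if, for some linear order of the moves, none of its transitions has a detour in $\Gamma$ made of earlier moves.*

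Every irredundant set is ordered. An ordered set has no *parallel* transitions, that is, no two with the same ends.

### 3.2 Operators with Arbitrary Costs

The learner in Figure 1 processes cheap moves first, as Fink and Yang recommend. Their learner reacts to any single failure, whereas this one compares the failure rate with a threshold.

> **Ordered-Learner**$(C,r,\epsilon)$
> 1. Set $T=\emptyset$ and $m=\lceil 64\,\epsilon^{-1}\ln(2L/\epsilon)\rceil$.
> 2. For every move $\alpha$, in nondecreasing order of cost:
>    - (A) Test $\alpha$ against $T$ independently $m$ times.
>    - (B) If more than $3\epsilon m/8$ tests fail, add $\alpha$ to $T$.
> 3. Return $T$.

Figure 1: Selecting moves in the order of their costs.

**Lemma 2** *The output of Ordered-Learner is $(C,\epsilon)$-complete. If every ordered set has density at most $D$, its branching factor is at most $8D/\epsilon+1$.*

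**Proof** Let $f_\alpha$ be the fraction of $M_\alpha$ that has no detour over $T$ when $\alpha$ is processed. Call it a mistake to reject $\alpha$ when $f_\alpha\ge\epsilon/2$, or to accept it when $f_\alpha\le\epsilon/4$. By the Chernoff bounds, the probability of a mistake on $\alpha$ is at most $e^{-\epsilon m/64}\le\epsilon/(2L)$.

A detour over earlier moves costs at most $C$ times as much as $\alpha$. A random transition of $\alpha$ therefore lacks a replacement with probability at most $\epsilon/2+\epsilon/(2L)\le\epsilon$.

Let $\Gamma$ consist of the transitions of accepted moves that had no detour at the time of acceptance. This set is ordered, and it contains at least $\epsilon|M_\alpha|/4$ transitions of every move accepted without a mistake. These moves contribute at most $8D/\epsilon$ to $B(T)$. Mistakes contribute at most 1 in expectation. □

### 3.3 Avoiding Redundant Primary Effects

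A move accepted early may be made redundant by later moves. We cannot simply remove it, because other detours may depend on it.

The learner in Figure 2 instead adjusts all moves simultaneously. It raises the probability of a move that is often needed and lowers it otherwise. The update is online gradient ascent [Zinkevich, 2003].

> **Balanced-Learner**$(C,r,\epsilon)$
> 1. Set $\gamma=1/\lceil 2L/\epsilon\rceil$, and set $q_\alpha=1$ for every move $\alpha$.
> 2. Repeat $1/\gamma^2$ times:
>    - (A) Form $T$ by including each $\alpha$ independently with probability $q_\alpha$.
>    - (B) Test each $\alpha$ against $T-\{\alpha\}$. Set $b_\alpha=1$ if the test fails and $b_\alpha=0$ otherwise.
>    - (C) Replace each $q_\alpha$ by the point of $[0,1]$ nearest to $q_\alpha+\gamma(b_\alpha-\epsilon/2)$.
> 3. Return the set $T$ from a uniformly random iteration.

Figure 2: Testing every move against all the others.

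**Lemma 3** *For unit costs, the output of Balanced-Learner is $(C,\epsilon)$-complete. If every irredundant set has density at most $D$, its branching factor is at most $4D/\epsilon+1$.*

**Proof** Fix $\alpha$ and $q^*\in\{0,1\}$, and put $u=b_\alpha-\epsilon/2$. An iteration changes $q_\alpha$ to a value $q'$ with
$$(q'-q^*)^2\le(q_\alpha-q^*)^2-2\gamma(q^*-q_\alpha)u+\gamma^2 .$$
Summing over the iterations shows that the average of $(q^*-q_\alpha)u$ is at most $\gamma$.

Let $I_\alpha$ be the indicator of $\alpha\in T$. Given the previous iterations, $I_\alpha$ has mean $q_\alpha$ and is independent of $b_\alpha$. In the returned iteration, we thus have
$$\mathbb E\big[(q^*-I_\alpha)(b_\alpha-\epsilon/2)\big]\le\gamma .$$
Taking $q^*=1$ gives $\mathbb E[(1-I_\alpha)b_\alpha]\le\epsilon/2+\gamma\le\epsilon$, which is completeness. Taking $q^*=0$ gives
$$(\epsilon/2)\,\mathbb E[I_\alpha]\le\mathbb E[I_\alpha b_\alpha]+\gamma .$$

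Let $\Gamma$ consist of the transitions of moves $\alpha\in T$ that have no detour over $T-\{\alpha\}$. This set is irredundant, and its expected size is $\sum_\alpha|M_\alpha|\,\mathbb E[I_\alpha b_\alpha]$. We multiply the last inequality by $2|M_\alpha|/|X|$ and sum over $\alpha$. This gives $(\epsilon/2)\,\mathbb E[B(T)]\le2D+L\gamma\le2D+\epsilon/2$. □

It remains to bound the densities of ordered and irredundant sets.

## 4 Localizing the State Space

The whole state space is too large for a counting argument to force short cycles. We show that a dense set of transitions remains fairly dense on some small Hamming sphere. When all flips are available everywhere, the construction gives the Kikuchi graphs of Wein *et al.* [2019] and Guruswami *et al.* [2022]. With preconditions, different spheres look different, so we choose the center at random.

### 4.1 Local Systems

For a center $z\in\mathbb F_2^n$, we write $S(x)=x+z$ for the set of variables on which $x$ differs from $z$.

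**Definition 5** *A* local system *in $\Gamma$ consists of a center $z$, a nonempty set $Y$ of legal states with $|S(y)|=r$, and a set of* links*. A link is a path of one or two transitions of $\Gamma$ whose ends are in $Y$. Every move $\alpha$ that occurs in a link has a fixed nonempty* petal *$P_\alpha\subseteq E_\alpha$, and*

1. *the transitions of a link have disjoint petals, whose union is the set on which the ends of the link differ;*
2. *two links with a common end have no move in common.*

*The system is* simple *if every link is a single transition. Its* density *is the number of links divided by $|Y|$.*

Any two states on the links of a system are within distance $2r+2k\le3r$. Walks along links therefore meet the distance condition of Definition 3.

In the next two proofs, $z$ is uniformly random and $Y=\{x\in X:|S(x)|=r\}$. Let $\pi=\binom nr2^{-n}$, so that $\mathbb E|Y|=\pi|X|$. If the expected number of links is at least $D\pi|X|$, then some outcome has density at least $D$.

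Given $x\in Y$, the set $S(x)$ is a uniformly random $r$-set. It contains a given set $I$ with probability at most $p^{|I|}$. If $I$ and $I'$ are disjoint sets of size at most $k$, then
$$\Pr\big[I\subseteq S(x),\ I'\cap S(x)=\emptyset \,\big|\, x\in Y\big]\ge(p/2)^{|I|}\,2^{-|I'|}.\tag{1}$$

### 4.2 An Even Number of Effects

**Lemma 4** *Suppose that $k$ is even and that every transition of $\Gamma$ flips exactly $k$ variables. If $\Gamma$ has density at least $Krp^{-k/2}$, then it contains a simple local system of density $\Omega(Kr)$.*

**Proof** Take as links the transitions with both ends in $Y$, and put $P_\alpha=E_\alpha$. A transition $\{x,x+E_\alpha\}$ is a link whenever $x\in Y$ and $|S(x)\cap E_\alpha|=k/2$. By (1), this has probability $\Omega(\pi p^{k/2})$. Condition 2 holds because each $M_\alpha$ is a matching. □

### 4.3 An Odd Number of Effects

An odd flip cannot stay on a sphere, so we join transitions in pairs. We adapt the decomposition of Guruswami *et al.* [2022] and Hsieh *et al.* [2023]. The added difficulty is that a move may have different partners in different states.

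**Lemma 5** *Suppose that $k\ge3$ is odd, that every transition of $\Gamma$ flips exactly $k$ variables, and that no two are parallel. If $2\le K\le p^{-1/2}$ and $\Gamma$ has density at least $Krp^{-k/2}$, then it contains a local system of density $\Omega(K^2r)$.*

**Proof** We group transitions that share variables, pair them at random within the groups, and discard the pairs that violate Condition 2.

*Stars.* Put $\tau_j=Kp^{j-k/2}$. We remove transitions in phases $j=k-1,\dots,1$. In phase $j$, we repeatedly choose a state $w$ and a $j$-set $U$ that maximize the number of remaining transitions at $w$ that flip all of $U$. If this number is at least $\max(2,\tau_j)$, we remove these transitions as a *star* with *hub* $w$ and *core* $U$. Otherwise, the phase ends.

We have $\tau_1\ge2$ and $|\Gamma|\ge n\tau_1|X|$. At most $n\tau_1|X|/(2k)$ transitions survive the last phase. Hence, some phase $j$ removes a set $\Gamma_j$ of at least $|\Gamma|/(2k)$ transitions. We fix this phase and write $\tau=\tau_j$, $a=k-j$, and $h=\lfloor a/2\rfloor$. For $g\in\Gamma_j$, let $P_g$ be the $a$ variables that $g$ flips outside its core. The construction has two properties.

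- **(S1)** For $i\ge1$, fewer than $\max(2,\tau p^i)$ transitions of $\Gamma_j$ at a given state flip a given $(j+i)$-set. This follows from the earlier phases when $j+i<k$, and from the absence of parallel transitions when $j+i=k$.
- **(S2)** After a star of size $s$ is removed in phase $j$, at most $s$ remaining transitions at a given state flip a given $j$-set.

Consider a transition $g$ in a star of size $s$. By (S1), at most $k\tau p\le s/4$ other members $g'$ of the star have $P_{g'}\cap P_g\ne\emptyset$. Since $s\ge2$, at least $s/4$ members have $P_{g'}\cap P_g=\emptyset$.

*Links.* Choose a uniformly random set $V_0$ of variables and put $P_\alpha=E_\alpha-V_0$. Call a transition *clean* if the variables that it flips in $V_0$ are exactly its core. A *candidate* is an unordered pair $\{g,g'\}$ of clean transitions in one star with $P_g\cap P_{g'}=\emptyset$. It is a path through the hub, and it satisfies Condition 1.

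Mark each candidate independently with probability $\theta\tau/s$, where $s$ is the size of its star and $\theta\le1$ is a constant to be chosen. A marked candidate becomes a link if it has an end $x\in Y$ such that $S(x)$ contains $\lfloor a/2\rfloor$ variables of one petal and $\lceil a/2\rceil$ of the other. The other end then has the same property. By (1), the expected number of links is $\Omega(\theta H)$, where
$$H=\pi p^a\tau|\Gamma_j|=\Omega(K^2r\cdot\pi|X|).$$

*An estimate.* For a set $Z$ of at most $2k$ variables, put $\omega(f,Z)=p^{\max(0,\,h-|P_f\cap Z|)}$. Let $F$ consist of at most $\sigma$ transitions of $\Gamma_j$ that meet at one state and have the same core, where $\sigma\ge\tau$. We claim that
$$\sum_{f\in F}\omega(f,Z)=O(\sigma/\tau).\tag{2}$$
Since $\lceil a/2\rceil\le(k-1)/2$, we have $\tau p^h=Kp^{k/2-\lceil a/2\rceil}\le Kp^{1/2}\le1$. The transitions with $P_f\cap Z=\emptyset$ thus contribute at most $\sigma p^h\le\sigma/\tau$. By (S1), those for which $P_f\cap Z$ is a given set of size $i\ge1$ contribute at most $(1+\tau p^i)p^{\max(0,h-i)}\le2$. There are $O(1)$ such sets, which proves (2).

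*Conflicts.* Fix $V_0$. A *conflict* is a pair of distinct links $\{g,g'\}$ and $\{f,f'\}$ that have a common move and a common end $x$. We name the transitions so that $g$ and $f$ are incident to $x$, and denote the sizes of their stars by $s$ and $s'$. The common move is clean in both links, so the two stars have the same core.

Put $Z=P_g\cup P_{g'}$. For both candidates to become links, $S(x)$ must contain $a$ variables of $Z$ and at least $h$ variables of each of $P_f$ and $P_{f'}$. For either choice of $f^*\in\{f,f'\}$, the probability of the conflict is therefore
$$O\!\left(\frac{\theta\tau}{s}\cdot\frac{\theta\tau}{s'}\cdot\pi p^a\,\omega(f^*,Z)\right).\tag{3}$$

First suppose that the common move is that of $f$ or of $g$. By symmetry, say that it is the move of $f$. The ordered pair $(g,g')$ determines $x$ and leaves at most two choices for $f$. We sum (3) over $f^*=f'$ in the star of $f$, using (2) with $\sigma=s'$, and obtain $O(\theta^2\pi p^a\tau/s)$. The sum over $(g,g')$ is $O(\theta^2H)$.

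Otherwise, $g\ne f$, and $g'$ and $f'$ belong to the same move. Then $g$ and $f$ lie in different stars, since they are not parallel. Say that the star of $g$ was removed first. Given $g$, property (S2) leaves at most $s$ choices for $f$. There are at most $s'$ choices for $f'$, and each determines $g'$. Since $P_f$ is disjoint from $P_{f'}=P_{g'}$, we have $\omega(f,Z)=\omega(f,P_g)$. We take $f^*=f$ and sum (3) first over $f'$ and then over $f$, using (2) with $\sigma=s$. The result is $O(\theta^2\pi p^a\tau)$, and the sum over $g$ is again $O(\theta^2H)$.

We delete one link from every conflict. For a sufficiently small constant $\theta$, the expected number of remaining links is $\Omega(H)$. □

## 5 Density of Local Systems

We first bound the density of local systems in an ordered set by $O(r\lambda)$ (Section 5.1). We then remove the factor $\lambda$, or nearly all of it, for irredundant sets (Sections 5.2 to 5.4).

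### 5.1 Ordered Sets

The next lemma is the counting argument of Bodwin *et al.* [2025], applied to links instead of edges.

**Lemma 6** *Let $t\ge1$ be an integer with $4t\le C$. A local system with $N$ states in an ordered set has density at most $tN^{1/t}$.*

**Proof** The *rank* of a link is its latest move. Call a walk along links *increasing* if its ranks strictly increase.

Suppose that two different increasing walks of $t$ links have the same start and the same finish. Delete their longest common suffix. The two last links are now different and have a common end, so they have different ranks. The later of these ranks occurs exactly once in the two walks, and all other moves in them are earlier. Its transition thus has a detour of fewer than $4t$ earlier moves, which is impossible. Hence, there are at most $N^2$ increasing walks of $t$ links.

Conversely, any $m'$ links of the system form at least $2m'-tN$ such walks. To see this, place a walker at each state and process the links by rank, exchanging the walkers at the ends of each link. Links of equal rank have no common end, so every walker follows an increasing walk. These $N$ walks traverse every link once in each direction, and so they contain at least $2m'-tN$ distinct subwalks of $t$ links.

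Let the system have $m$ links. We may assume that $m\ge tN$. Keep each link independently with probability $q=tN/m$. Taking expectations gives $q^tN^2\ge2qm-tN=tN$. Thus, $q\ge N^{-1/t}$ and $m/N=t/q\le tN^{1/t}$. □

Taking $t=1$ shows that there are at most $N^2$ links.

### 5.2 Unavoidable Moves

The proofs of Feige's conjecture label a state by the moves used an odd number of times on the way to it. In our setting, this label is not well defined, because an irredundant set may contain a cycle that uses a move three times. We record instead the moves that cannot be avoided.

**Lemma 7** *Consider a local system with $N$ states in an irredundant set. Let $0<\eta<1$, and let $t\ge1+4\eta^{-1}\ln N$ be an integer with $13t/\eta\le C$. We can delete at most a fraction $3\eta$ of the links, and give each state $y$ a* label *$\Lambda(y)$ of at most $2t$ moves, so that every remaining link with ends $x,y$ and set of moves $Q$ satisfies*
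$$\Lambda(x)-Q=\Lambda(y)-Q,\qquad Q\subseteq\Lambda(x)\cup\Lambda(y).\tag{4}$$

**Proof** We first form clusters by the standard ball-growing procedure [Awerbuch, 1985]. Choose a remaining state as a *root*. If it has no remaining link, it forms a cluster by itself. Otherwise, let $m_i$ count the links inside the ball of radius $i$ around the root, where distance is measured in remaining links. Take the first $i\ge1$ with $m_{i+1}\le(1+\eta)m_i$. Since $1\le m_i\le N^2$ and $\ln(1+\eta)\ge\eta/2$, we have $i\le t$. Remove this ball as a cluster, delete the links that leave it, and repeat. At most a fraction $\eta$ of all links is deleted.

For $\rho\ge t$, let $\Lambda_\rho(y)$ be the set of moves that occur in *every* walk of at most $\rho$ links from the root of $y$'s cluster to $y$. These walks may use any links of the given system. One of them has at most $t$ links, so $|\Lambda_t(y)|\le2t$. The set $\Lambda_\rho(y)$ can only shrink as $\rho$ grows.

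Call $y$ *unstable* if $\Lambda_{\rho+1}(y)\ne\Lambda_\rho(y)$. Each state is unstable for at most $2t$ values of $\rho$. By averaging, among the $\lceil2t/\eta\rceil$ consecutive values beginning at $t$, there is one for which at most a fraction $2\eta$ of the links have an unstable end. Fix this $\rho$, delete these links, and put $\Lambda=\Lambda_\rho$. Note that $\rho\le3t/\eta$.

Consider a remaining link. If $\beta\notin Q$ and $\beta\notin\Lambda(x)$, then some walk of at most $\rho$ links reaches $x$ without $\beta$. Extending it by the link shows that $\beta\notin\Lambda_{\rho+1}(y)=\Lambda(y)$. By symmetry, the first part of (4) follows.

Suppose that some $\alpha\in Q$ is in neither label. Then both $x$ and $y$ can be reached from their common root without $\alpha$. These two walks, together with the link's other transition if it has one, form a detour for the link's $\alpha$-transition. The detour avoids $\alpha$ and has at most $4\rho+1\le13t/\eta\le C$ transitions, which contradicts irredundancy. □

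### 5.3 Counting the Links That Change a Label

We give two ways of counting links. The first uses a potential inspired by the polynomial argument of Bandeira *et al.* [2026]. Our potential depends only on the set of states, which allows us to use it across several unrelated labelings.

Let $Y\subseteq\mathbb F_2^n$. For $j\ge0$, let $\mathcal D_j(Y)$ consist of the subsets $\mu\subseteq Y$ such that $\sum_{y\in\mu}q(y)=0$ for every polynomial $q$ over $\mathbb F_2$ of degree at most $j$. Let $\mathcal D_{-1}(Y)$ consist of all subsets of $Y$. These families are vector spaces under symmetric difference, and they are zero for $j\ge n$. Define
$$\Phi(Y)=\sum_{j\ge0}\dim\mathcal D_j(Y).$$

**Lemma 8**

**Size:** *If $|S(y)|=r$ for all $y\in Y$, then $\Phi(Y)\le r|Y|$.*

**Splitting:** *If $Y$ is the disjoint union of $Y_0$ and $Y_1$, and $F\subseteq Y_0$ satisfies $F+E\subseteq Y_1$ for some vector $E$, then*
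$$\Phi(Y)\ge\Phi(Y_0)+\Phi(Y_1)+|F|.$$

**Proof** On the sphere, the polynomial $\prod_{i\in S(y)}(x_i+z_i)$ equals 1 at $y$ and 0 elsewhere. Hence, $\mathcal D_j(Y)=0$ for $j\ge r$, which proves the first claim.

For the second, consider the linear map $\mu\mapsto\mu\cap Y_0$ on $\mathcal D_j(Y)$. Its kernel is $\mathcal D_j(Y_1)$, and its image contains $\mathcal D_j(Y_0)$.

The image also contains $\mathcal D_{j-1}(F)$. Indeed, if $q$ has degree at most $j$, then $q(x)+q(x+E)$ has degree at most $j-1$, and it is zero when $j=0$. For $\mu\in\mathcal D_{j-1}(F)$, the set $\mu\cup(\mu+E)$ thus belongs to $\mathcal D_j(Y)$.

Since $\mathcal D_j(Y_0)\cap\mathcal D_{j-1}(F)=\mathcal D_j(F)$, we obtain
$$\dim\mathcal D_j(Y)\ge\dim\mathcal D_j(Y_0)+\dim\mathcal D_j(Y_1)+\dim\mathcal D_{j-1}(F)-\dim\mathcal D_j(F).$$
When we sum over $j\ge0$, the last two terms telescope to $\dim\mathcal D_{-1}(F)=|F|$. □

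The second way of counting also applies to links of two transitions. It adapts an orientation argument of Schmidhuber and Hastings [2026] to our labels. Define the *window* of a labeled state by
$$W(y)=S(y)\cup\bigcup_{\alpha\in\Lambda(y)}P_\alpha .$$

**Lemma 9** *If all links of a local system satisfy (4), then at most $r|Y|$ of them join states with different windows.*

**Proof** For such a link, name its ends so that some variable $v$ lies in $W(x)-W(y)$. By (4), the two windows agree outside the link's petals. Hence, $v\in P_\alpha$ for one move $\alpha$ of the link.

Since $v\notin W(y)$, we have $v\notin S(y)$ and $\alpha\notin\Lambda(y)$. It follows that $v\in S(x)$ and $\alpha\in\Lambda(x)$. No other move of $\Lambda(x)$ has $v$ in its petal: the link's other move has a disjoint petal, and the remaining moves belong to $\Lambda(y)$.

Thus, the pair $(x,v)$ determines $\alpha$, and by Condition 2 it determines the link. There are $r|Y|$ pairs with $v\in S(x)$. □

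### 5.4 Irredundant Sets

**Lemma 10** *Let $C\ge10^4r\lambda$. In an irredundant set, every simple local system has density $O(r)$, and every local system has density $O(r(1+\log^*\lambda))$.*

**Proof** The idea is that few states can share a window. We count the links that change the label or the window, and apply the same argument to the much smaller pieces that remain.

*Rounds.* Before round $i$, the set $Y$ is partitioned into *pieces*, each of which is a local system with at most $e^{r\lambda_i}$ states. Initially, the whole system is one piece and $\lambda_0=\lambda$. We stop as soon as $\lambda_i\le\lambda_*=(500k)^2$. Otherwise, we set
$$\eta_0=\tfrac1{10},\qquad\eta_i=\lambda_i^{-1/2}\quad(i\ge1),\qquad t_i=\lceil5r\lambda_i/\eta_i\rceil,$$
and apply Lemma 7 to each piece.

Of the links that survive the deletions, we *cut* those with different labels if the original system is simple, and those with different windows otherwise. The new pieces are the connected components of the uncut links.

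In both cases, the states of a new piece have the same window. For a simple system, this holds because (4) places the move of an uncut link in the common label of its ends. A window has at most $r+2kt_i\le3kt_i$ variables, and $t_i\le6r\lambda_i/\eta_i$. Each $S(y)$ is an $r$-subset of the window, so a new piece has at most $(3ekt_i/r)^r$ states. We may therefore take
$$\lambda_{i+1}=\ln(50k\lambda_i/\eta_i).$$

*Parameters.* When $\lambda_i>\lambda_*$, we have
$$\lambda_{i+1}\le\ln\big(500k\lambda_i^{3/2}\big)\le2\ln\lambda_i\le\sqrt{\lambda_i}.$$
Hence, there are $O(1+\log^*\lambda)$ rounds. Lemma 7 applies provided that $C\ge78r\lambda_i/\eta_i^2$. The right side equals $7800r\lambda$ for $i=0$, and it equals $78r\lambda_i^2\le78r\lambda$ for $i\ge1$.

Since $\lambda_*\ge10^6$, reading the rounds backward gives $\sum_{i\ge1}\eta_i\le10^{-3}+10^{-6}+\cdots<1/100$. All applications of Lemma 7 together thus delete at most a third of the original links.

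By Lemma 6 with $t=r$, each final piece has density at most $re^{\lambda_*}=O(r)$. It remains to count the cut links.

*Cut links.* For a system that is not simple, Lemma 9 shows that each round cuts at most $r|Y|$ links, which gives the second bound.

For a simple system, consider one piece in one round. Process the moves one at a time, splitting every current part according to whether its states have the move in their labels. By (4), the ends of a cut link with move $\alpha$ are separated exactly when $\alpha$ is processed. The links separated by one such split match a set $F$ on one side with $F+E_\alpha$ on the other. By Lemma 8, the split lowers the sum of the potentials of the parts by at least the number of these links. Further splitting into components cannot raise the sum, by the same lemma with $F=\emptyset$.

The sum starts at $\Phi(Y)\le r|Y|$ and remains nonnegative. All rounds together therefore cut at most $r|Y|$ links, which gives the first bound. □

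## 6 Analysis of the Branching Factor

We now assemble the upper bounds of Theorem 1 (Section 6.1) and construct the domains for its lower bound (Section 6.2).

### 6.1 Upper Bound

**Theorem 2** *There is a constant $p_0=p_0(k)>0$ such that the following holds for $4k\le r\le p_0n$ and $C\ge10^4r\lambda$. An ordered or irredundant set of transitions has density*
$$O\big(\chi\cdot n(n/r)^{k/2-1}\big).$$
*Here $\chi$ is taken from Table 1 with $\lambda$ in place of $\ell$, using the first row for irredundant sets and the second for ordered sets.*

**Proof** Suppose that all simple local systems in the set have density at most $\Delta_1r$, and that all local systems have density at most $\Delta_2r$. Suppose also that $1\le\Delta_1\le\Delta_2\le c/p$, for a sufficiently small constant $c>0$.

Divide the transitions according to the number $k'\le k$ of variables that they flip.

- For $k'=1$, the density is at most $n/2$, since no transitions are parallel.
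- For even $k'$, Lemma 4 bounds it by $O(\Delta_1rp^{-k'/2})$.
- For odd $k'\ge3$, we apply Lemma 5 with $K$ equal to a large constant times $\sqrt{\Delta_2}$. The choice of $c$ ensures that $K\le p^{-1/2}$. The density is thus $O(\sqrt{\Delta_2}\,rp^{-k'/2})$.

Since $\Delta_2p\le1$, the bounds for $k'<k$ are absorbed by the bound for $k'=k$. The total density is
$$O\big(\Delta_1\,rp^{-k/2}\big)\ \text{ for even }k,\qquad O\big(\sqrt{\Delta_2}\;rp^{-k/2}\big)\ \text{ for odd }k.\tag{5}$$

A local system has at most $e^{r\lambda}$ states. For ordered sets, Lemma 6 with $t=\lceil r\lambda\rceil$ gives $\Delta_1=\Delta_2=O(\lambda)$. For irredundant sets, Lemma 10 gives $\Delta_1=O(1)$ and $\Delta_2=O(1+\log^*\lambda)$. Because $\lambda=\ln(e/p)$, these values are at most $c/p$ when $p_0$ is small. Finally, $rp^{-k/2}=n(n/r)^{k/2-1}$. □

**Proof of Theorem 1, upper bound** Put $r=\lfloor C/(A_1\ell)\rfloor$ and $A=16kA_1$, where $A_1$ is a large constant. The assumptions on $C$ give $r\ge4k$ and $p\le1/A_1$. Moreover,
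$$\lambda\le\ln(2eA_1\ell\,n/C)\le(2+\ln(2A_1))\,\ell .$$
For large $A_1$, we thus have $p\le p_0$ and $C\ge10^4r\lambda$. We also have $n/r=O(n\ell/C)$ and $\lambda=O(\ell)$.

The bound on the branching factor now follows from Theorem 2, together with Lemma 2 for arbitrary costs and Lemma 3 for unit costs. Each learner makes polynomially many tests, and each test visits at most $e^{3r\lambda}\le2^C$ states. □

**Proof of Theorem 1, constant cost increase** We may assume that $\delta<1/2$. Run Ordered-Learner with $r=4k$ and $C=4t$, where $t=\lceil4k/\delta\rceil$. A local system has at most $n^{4k}$ states, so Lemma 6 allows $\Delta_1=\Delta_2=tn^\delta$. This is at most $c/p$ for large $n$, and (5) bounds the density of every ordered set by $O_\delta(n^{k/2+\delta})$. Lemma 2 gives the branching factor. The tests take polynomial time because $r$ is constant. □

### 6.2 Lower Bound

The construction combines a random hypergraph without small even covers, as in [Feige, 2008], with preconditions that create about $1/\epsilon$ separate needs for each flip.

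**Proof of Theorem 1, lower bound** Take $k$ disjoint blocks of $\nu=\lfloor n/(2k)\rfloor$ variables. Independently choose
$$m=\left\lfloor\frac{\nu^{k/2}}{2e\,(C+1)^{k/2-1}}\right\rfloor=\Omega\big(n(n/C)^{k/2-1}\big)$$
sets, each containing one uniformly random variable from every block.

If $i$ of these sets sum to zero, then $i$ is even and their variables pair up in every block. This has probability at most $(i/\nu)^{ki/2}$. For $i\le C+1$, the expected number of such subfamilies is at most
$$(em/i)^i\,(i/\nu)^{ki/2}\le2^{-i}.$$
The sum over even $i\ge2$ is less than 1. We fix a family in which no nonempty subfamily of at most $C+1$ sets sums to zero.

Let $J=2^b$ be the largest power of two not exceeding $1/(4\epsilon)$. Then $b\le n/6$. Add three vectors $u,u',u''$ of $b$ variables each, which no operator changes. They have $2J$ legal values:

- the $J$ *private* values $(j,\bar j,\mathbf 0)$, where $j\in\{0,1\}^b$ and $\bar j$ is its complement;
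- the $J$ *shared* values $(\mathbf 1,\mathbf 1,u'')$, where $u''$ is arbitrary.

The block variables are unrestricted, and any unused variables are false. Let *guard* $j$ require $u_i$ when $j_i=1$ and $u'_i$ when $j_i=0$. It holds for all shared values and for the private value $j$, but for no other private value.

For each set $E$ of the family and each $j$, create a *group* of $2^k$ unit-cost operators, one for every assignment to $E$. Each requires guard $j$ and its own assignment, and flips $E$. This domain is reversible, and each operator applies in at least a fraction $2^{-k-1}$ of the legal states.

Suppose that no operator of the group $(E,j)$ is active. A justified plan that starts with the private value $j$ can then flip only sets other than $E$. By the choice of the family, no $C$ or fewer of these flips add up to $E$. Hence, each operator of the group lacks a replacement in at least a fraction $1/(J+1)\ge2\epsilon$ of its states.

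A $(C,\epsilon)$-complete selection must therefore activate some operator of each group with probability at least $1/2$. Its branching factor is at least $mJ\,2^{-k-2}$, and $J>1/(8\epsilon)$. □

## 7 Extensions and Limitations

### 7.1 Cycles That Use a Generator Once

Theorem 2 can be stated without reference to planning. Call $x+y$ the *direction* of an edge $\{x,y\}$.

**Corollary 1** *For every even $k$, there is a constant $A$ with the following property. Let $1\le r\le n$, and consider any graph on a subset of $\mathbb F_2^n$ whose directions have weight at most $k$. If its average degree is at least $A\,n(n/r)^{k/2-1}$, then it has a cycle of length at most $A\,r\ln(en/r)$ in which some direction occurs exactly once. For odd $k\ge3$, the same holds with the degree threshold multiplied by $\sqrt{1+\log^*(n/r)}$.*

**Proof** Moving $r$ into the range of Theorem 2 changes only the constants. Treat the edges of each direction as one move; Sections 4 and 5 use only the fact that a move flips a fixed set. By Theorem 2, the graph is not irredundant for $C=\lceil10^4r\lambda\rceil$. Some edge thus has a detour that avoids its direction. This edge and a path contained in the detour form the cycle. □

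Take the Cayley graph generated by the edges of a $k$-uniform hypergraph. The directions used an odd number of times on the cycle form an even cover, so the even case of Feige's conjecture is a special case of Corollary 1. For odd $k$, the 2026 theorems are sharper in this special case, since they have no $\log^*$ factor.

### 7.2 The Role of the Assumptions

Reversibility cannot be dropped. Let all states be legal, and for every $k$-set let an operator change its variables from all false to all true. No operator can be replaced by the others in any state. The branching factor is then $\Omega(n^k)$ for every $C$.

The failure probability cannot be dropped either. For $\epsilon=2^{-n/6}$, the lower bound is exponential in $n$, so exactly complete selections admit no polynomial bound. Fink and Yang accepted a small chance of failure in order to make learning tractable. Theorem 1 shows that it is also what makes sparse selections exist.

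### 7.3 What Remains Open

For $k\ge3$, the upper and lower bounds differ by the factor $\chi\,\ell^{k/2-1}$. The part $\ell^{k/2-1}$ is already present without preconditions, where it is the gap between the Moore bound and random hypergraphs. We have not removed $\chi$ for odd $k$ or for arbitrary costs.

The theorem bounds the number of transitions in the restricted state graph, and hence the work of an exhaustive search that detects repeated states. It does not guarantee faster tree search, since the longer plans may outweigh the smaller branching factor. It also concerns ground operators and uniformly drawn legal states. Other distributions enter only through the factor $\kappa$ of Lemma 1.

## 8 Conclusions

We have bounded, from both sides, the reduction in branching that primary effects can guarantee in reversible domains.

**Theory**
With at most $k$ effects per operator, cost increase $C$, and failure probability $\epsilon$, the optimal worst-case branching factor is $(n/\epsilon)(n/C)^{k/2-1}$ up to logarithmic factors. The bound holds for arbitrary preconditions and legal states. Its proof extends the hypergraph Moore bound to cycles that can be executed and that use some move only once.

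**Algorithms**
Testing single operators in random states suffices to attain this bound. Processing operators by cost loses at most one further logarithm. For unit costs, testing each operator against all the others removes this loss for even $k$ and reduces it to $O(\sqrt{\log^* n})$ for odd $k$. Both learners run in polynomial time when the allowed cost increase is logarithmic.
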